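# Finite Characterizations of Causal Dependency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Five axioms characterize the dependency models isomorphic to undirected graphs, and it has long been thought that no finite list can do the same for directed acyclic graphs (dags). We show that such a list exists once an axiom may assert the existence of a separating set, as de Campos's axiom of clique-separability does. Four axioms, each with one existential quantifier, together with seven known properties of d-separation, characterize the models isomorphic to dags. Dropping one of them characterizes chain graphs. We also obtain finite characterizations for dags with hidden variables, with and without selection. Finally, we prove that existential quantifiers are unavoidable for dags, and that if directed cycles are allowed then no finite characterization of d-separation exists, whatever quantifiers over variables and sets are used.

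## 1. Introduction

Methods that learn causal structure from independence tests assume that the independences in a domain are exactly those displayed by some directed acyclic graph, possibly with unobserved nodes. It is therefore a basic question what this assumption says about the independences themselves.

For undirected graphs the answer is the list of five axioms of Pearl and Paz (1985). De Campos (1996) showed that one more axiom gives the decomposable models, which are those isomorphic to both an undirected graph and a dag. Polytrees also have a finite characterization (de Campos, 1998). For general dags, Pearl (1988) gave necessary conditions, and he and Geiger (1987) suggested that no finite list would be sufficient. Studený (2005, Remark 3.5) and Li (2008) confirmed this for axioms inherited by marginal models, because a marginal of a dag model need not be a dag model. The available positive results either run a construction algorithm (Verma & Pearl, 1992) or postulate a suitable ordering of the variables (Sadeghi, 2017).

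However, de Campos's axioms are written in a richer language than that impossibility argument covers. They may mention the set of all variables, and one of them, clique-separability, states that a separating set of a certain kind *exists*. Our objective is to determine which of the main families of causal models have a finite characterization in this language. The answer is as follows, where A1–A7 are known properties of d-separation.

| Family | Characterization |
|---|---|
| Chain graphs | A1–A10 |
| Dags | A1–A11 |
| Dags with hidden variables | A1–A8, A12, A13 |
| Dags with hidden and selection variables | A1–A8, A12′, A13 |
| Directed graphs with cycles allowed, with or without hidden and selection variables | No finite one |

The axioms do not depend on the number of variables, and they quantify over no graph, ordering or hidden variable. Our approach is to define, from the independence statements alone, a relation that contains the ancestor relation of every graph representing the model. We then build a graph by refining this relation.

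Section 2 fixes the notation and the language. Section 3 introduces the relation and constructs the graph. Sections 4 and 5 prove the characterizations, without and with hidden variables. Section 6 contains the two impossibility results, Section 7 compares our results with earlier ones, and Section 8 concludes.

## 2. Preliminaries

A *dependency model* $M=(U,I)$ consists of a finite set $U$ of variables and a predicate $I(X,Y|Z)$ on triples of disjoint subsets of $U$. Statements with $X$ or $Y$ empty are called trivial, and are always true. Lowercase letters denote elements, which we identify with singletons. We write $XY$ for $X\cup Y$, and $\subset$ for proper inclusion. A set $Z$ with $I(\alpha,\beta|Z)$ is a *separator* of $\alpha$ and $\beta$. It is *minimal* if no proper subset is a separator. Two distinct variables are *separable* if they have a separator, and *linked* otherwise.

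An *axiom* is a first-order sentence whose variables range over the elements and subsets of $U$. Its terms are formed with $\emptyset$, $U$, union, intersection and difference. Its atomic formulas are equalities and independence statements, the latter being false if their arguments overlap. Quantification over relations, such as orderings or graphs, is not allowed. All the axioms in de Campos (1996) are of this kind. An axiom is *universal* if it consists of universal quantifiers followed by a quantifier-free formula. When displaying axioms we omit the initial universal quantifiers, and tacitly require the arguments of each statement to be disjoint.

For an undirected graph $G$, we write $\langle X,Y|Z\rangle_G$ if every path from $X$ to $Y$ meets $Z$. The other graphs that we use are interpreted as follows.

- A *chain graph* has lines and arrows, and no cycle that contains an arrow and follows all its arrows forwards. Its *components* are the maximal sets connected by lines. A dag is a chain graph without lines. In any directed graph, cyclic or not, the components are single nodes.
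- $An(X)$ consists of $X$ and the nodes from which $X$ can be reached along lines and forward arrows. For $B=An(X)$, the *moral graph* $D^m_B$ joins two nodes of $B$ if they are adjacent in $D$ or are parents of the same component contained in $B$. If $B\subseteq B'$, then $D^m_B$ is a subgraph of $D^m_{B'}$.
- Let the nodes of $D$ be divided into observed variables $U$, *hidden* variables, and *selection* variables $S$. The model of $D$ on $U$ is given by
$$I(X,Y|Z)\iff\langle X,Y|ZS\rangle_{D^m_B},\qquad B=An(XYZS).$$
If all nodes are observed, the model is *isomorphic* to $D$.

For directed graphs this criterion is d-separation (Lauritzen, Dawid, Larsen, & Leimer, 1990; Spirtes, 1995), and for chain graphs it is that of Frydenberg (1990).

Every chain graph satisfies the following axioms (Pearl, 1988, for dags; see Sadeghi, 2017, Propositions 1 and 2, in general). They are clearly preserved by hiding and selection.

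(A1) Symmetry: $I(X,Y|Z)\Rightarrow I(Y,X|Z)$.

(A2) Decomposition: $I(X,YW|Z)\Rightarrow I(X,Y|Z)$.

(A3) Weak Union: $I(X,YW|Z)\Rightarrow I(X,Y|ZW)$.

(A4) Contraction: $I(X,Y|Z)$ and $I(X,W|ZY)\Rightarrow I(X,YW|Z)$.

(A5) Intersection: $I(X,Y|ZW)$ and $I(X,W|ZY)\Rightarrow I(X,YW|Z)$.

(A6) Composition: $I(X,Y|Z)$ and $I(X,W|Z)\Rightarrow I(X,YW|Z)$.

(A7) Weak Transitivity: $I(X,Y|Z)$ and $I(X,Y|Z\gamma)\Rightarrow I(X,\gamma|Z)$ or $I(\gamma,Y|Z)$.

For $A\subseteq U$, let $G_A$ be the undirected graph on $A$ in which $\alpha$ and $\beta$ are adjacent when $\neg I(\alpha,\beta|A\setminus\alpha\beta)$. Under A1–A5 we have, for $X,Y,Z\subseteq A$ (Pearl & Paz, 1985),
$$\langle X,Y|Z\rangle_{G_A}\Rightarrow I(X,Y|Z),\quad\text{and the converse holds if } XYZ=A. \tag{1}$$

## 3. Precedence and Chain Graphs

In an undirected graph, enlarging the conditioning set never destroys an independence. In a dag this remains true if the added variable is an ancestor of a variable that already occurs in the statement. We turn this property into a definition.

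**Definition 1** *We say that $\gamma$ precedes $\delta$, and write $\gamma\preceq\delta$, if*
$$I(X,Y|Z)\Rightarrow I(X,Y|Z\gamma)\quad\text{for all } X,Y,Z\subseteq U\setminus\gamma \text{ such that }\delta\in XYZ.$$

Thus $\gamma\preceq\delta$ abbreviates a universally quantified formula. Precedence can be strictly larger than the ancestor relation: in the dag with arrows $a\to c$, $b\to c$ and $c\to d$, we have $d\preceq c$.

The following axiom will be common to all our characterizations.

(A8) Interpolation:
$I(\alpha,\beta|Z)$ and $I(\alpha,\beta|ZW)$ and $W\neq\emptyset\ \Rightarrow\ \exists\gamma\in W$ such that $I(\alpha,\beta|Z\gamma)$.

The first lemma collects facts that are essentially known (see Section 7).

**Lemma 1** *Let $M$ be the model of a chain graph $D$, possibly with hidden and selection variables.*

*(i) If $\gamma\in An(\delta S)$, then $\gamma\preceq\delta$.*

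*(ii) Every minimal separator of $\alpha$ and $\beta$ is contained in $An(\alpha\beta S)$.*

*(iii) $M$ satisfies A8.*

**Proof:** For (i), adding $\gamma$ to a statement containing $\delta$ does not change the relevant moral graph. For (ii), let $B=An(\alpha\beta S)$. If $Z$ is a separator, then so is $Z\cap B$, because $D^m_B$ is a subgraph of the moral graph used for $Z$.

For (iii), let $B=An(\alpha\beta ZS)$. If $W$ meets $B$, any $\gamma\in W\cap B$ will do. Otherwise, choose $\gamma\in W$ such that $W\cap An(\gamma)$ lies in the component $T$ of $\gamma$, and put $B'=B\cup An(\gamma)$. Then $T$ is disjoint from $B$ and has no children in $B'$. Its neighbours in $D^m_{B'}$ are therefore its parents, which are pairwise adjacent. Any path from $\alpha$ to $\beta$ in $D^m_{B'}$ that avoids $ZS$ can be shortened to avoid $T$, and hence $W$. Since $I(\alpha,\beta|ZW)$ holds, there is no such path, and $I(\alpha,\beta|Z\gamma)$ follows. □

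In the rest of this section, $M$ is any model satisfying A1–A8.

For a preorder (a reflexive and transitive relation) $\le$ on $U$, let ${\downarrow}X$ be the set of those $\gamma$ with $\gamma\le\delta$ for some $\delta\in X$. A set $A$ is *closed* if ${\downarrow}A=A$. Two variables are in the same *class* if each is below the other. A *top class* of a closed set is a maximal class in it. Removing a top class leaves a closed set.

**Lemma 2** *Precedence is a preorder. If $\le$ is any preorder contained in $\preceq$, and $A={\downarrow}(XYZ)$, then $I(X,Y|Z)$ holds if and only if $\langle X,Y|Z\rangle_{G_A}$.*

**Proof:** Suppose that $I(X,Y|Z)$ holds and that $\delta\notin XYZ$ precedes a member of $XYZ$. Then $I(X,Y|Z\delta)$ holds, so A7 and A6 give
$$I(X\delta,Y|Z)\quad\text{or}\quad I(X,Y\delta|Z). \tag{2}$$
If moreover $\gamma\preceq\delta$ and $\gamma\notin XYZ\delta$, we may add $\gamma$ to the conditioning set in (2), and then delete $\delta$ by A2. This is the only nontrivial case of transitivity. Reflexivity holds vacuously.

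By repeating (2), we can distribute all of $A\setminus XYZ$ between $X$ and $Y$. The second assertion now follows from (1). □

A preorder $\le$ gives a type to every linked pair $\gamma,\delta$. The pair is a *line* if both are in the same class, an *arrow* $\gamma\to\delta$ if $\gamma$ is strictly below $\delta$, and an *arc* if they are incomparable.

**Definition 2** *A preorder $\le$ is admissible if:*

*(a) it is contained in $\preceq$;*

*(b) $I(\alpha,\beta|{\downarrow}(\alpha\beta)\setminus\alpha\beta)$ holds for every separable pair $\alpha,\beta$;*

*(c) each end of an arc is alone in its class;*

*(d) no separable pair $\alpha,\beta$ is joined by a path of arcs inside ${\downarrow}(\alpha\beta)$.*

Fix an admissible preorder and a closed set $A$. We need some terminology.

- As before, *components* are the maximal sets connected by lines. A component of $A$ is *terminal* if no arrow leads from it to a node of $A$. Every top class of $A$ is a union of terminal components.
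- The *districts* of $A$ are its maximal subsets connected by lines and arcs inside $A$. By (c), a district either is a component or is connected by arcs and contains no line.
- A node $\gamma$ *points to* $\delta$ if $\gamma\to\delta$ or the two form an arc. In both cases $\delta\not\le\gamma$.
- $H_A$ is the undirected graph on $A$ that joins two nodes if they are linked, or if both point into the same district of $A$. It can only grow when $A$ grows.

**Lemma 3** *(i) A separable pair $\alpha,\beta$ is not adjacent in $H_{\downarrow(\alpha\beta)}$.*

*(ii) If nodes of two different terminal components of $A$ are adjacent in $H_A$, then both are ends of arcs, and they lie in the same district.*

*(iii) Let $R$ be a union of terminal components of $A$. If distinct nodes $\alpha,\beta\in A\setminus R$ are joined in $H_A$ by a path whose inner nodes lie in $R$, then they are adjacent in $H_A$.*

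**Proof:** For (i), suppose that $\alpha$ points to $\delta$ and $\beta$ points to $\delta'$, where $\delta$ and $\delta'$ lie in one district of ${\downarrow}(\alpha\beta)$. Then $\delta\le\beta$ and $\delta'\le\alpha$. An arrow $\alpha\to\delta$ would give $\delta'\le\beta$, which is false. So $\alpha,\delta$ is an arc, and likewise $\beta,\delta'$. The district then contains $\alpha$ and $\beta$ and is connected by arcs, contrary to (d).

Now let $T$ be a terminal component, contained in the district $\Delta$. Within $A$, the nodes of $T$ point only along arcs, and so only into $\Delta$. It follows that every neighbour of $T$ in $H_A$ outside $T$ points into $\Delta$. If this neighbour belongs to a terminal component, it points along an arc, so it lies in $\Delta$. By symmetry, this proves (ii). In (iii), the inner nodes consequently lie in one district, and both $\alpha$ and $\beta$ point into it. □

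The next lemma is the main step.

**Lemma 4** *If $\le$ is admissible, then $G_A=H_A$ for every closed set $A$.*

**Proof:** We use induction on $|A|$. First, let $\alpha$ and $\beta$ be non-adjacent in $H_A$. We shall prove $I(\alpha,\beta|A\setminus\alpha\beta)$, distinguishing three cases, up to exchanging $\alpha$ and $\beta$.

*Case 1: $\alpha$ is in a top class and has an $H_A$-neighbour $\gamma$ in another top class.* By Lemma 3(ii) and (c), both $A\setminus\alpha$ and $A\setminus\gamma$ are closed. By Lemma 3(iii), $\gamma$ is not adjacent to $\beta$. With $Z=A\setminus\alpha\beta\gamma$, the induction hypothesis gives $I(\alpha,\beta|Z)$ and $I(\gamma,\beta|Z)$. Then A6 and A3 give $I(\alpha,\beta|Z\gamma)$.

*Case 2: $\alpha$ is in a top class and has no $H_A$-neighbour in the other top classes $C_1,\dots,C_m$.* If $m=0$, then $A={\downarrow}(\alpha\beta)$ and (b) applies. If $m\ge1$, we claim that
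$$I(\alpha,C_1|A\setminus\alpha C_1). \tag{3}$$
For $m=1$ this follows from (b) and (1), since $A={\downarrow}(\alpha\gamma)$ for each $\gamma\in C_1$. For $m\ge2$, put $Z=A\setminus\alpha C_1C_2$. The induction hypothesis for $A\setminus C_2$ and $A\setminus C_1$, together with (1), gives $I(\alpha,C_1|Z)$ and $I(\alpha,C_2|Z)$. Then (3) follows from A6 and A3.

If $\beta\in C_1$, we finish by A3. Otherwise, induction gives $I(\alpha,\beta|A\setminus\alpha\beta C_1)$. We combine this with (3) by A4, and again finish by A3.

*Case 3: neither node is in a top class.* Take a top class $C$, and put $Z=A\setminus\alpha\beta C$. By Lemma 3(iii), $C$ splits into sets $C'$ and $C''$ such that $H_A$ has no edge between $\alpha C'$ and $\beta C''$. The first two cases and (1) give
$$I(C',\beta C''|Z\alpha)\quad\text{and}\quad I(\alpha C',C''|Z\beta).$$
By induction, $I(\alpha,\beta|Z)$ holds. The first displayed statement, with A2 and A4, extends this to $I(\alpha C',\beta|Z)$. The second, with A4, extends it to $I(\alpha C',\beta C''|Z)$. Now A3 gives the conclusion.

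Conversely, suppose that some edge $\alpha$–$\beta$ of $H_A$ is missing from $G_A$. Linked pairs are always adjacent in $G_A$. So there is a path $\delta_1,\dots,\delta_m$ in $A$, made entirely of lines or entirely of arcs, such that $\alpha$ points to $\delta_1$ and $\beta$ points to $\delta_m$. Choose the edge and the path with $m\ge1$ as small as possible.

By Lemma 3(i), $A\neq{\downarrow}(\alpha\beta)$. Both ${\downarrow}(\alpha\beta)\setminus\alpha\beta$ and $A\setminus\alpha\beta$ are separators. By A8, we can pass from the first to the second by adding one variable at a time, keeping a separator at every step. Consider the first step, from $Z$ to $Z\gamma$, for which ${\downarrow}(\alpha\beta Z\gamma)=A$. The class $C$ of $\gamma$ is then a top class of $A$, and is disjoint from $\alpha\beta Z$.

By A7 and A6, we have $I(\alpha\gamma,\beta|Z)$ or $I(\alpha,\beta\gamma|Z)$. In either case Lemma 2 gives $\langle\alpha,\beta|Z\rangle_{G_A}$. So $A\setminus Z$ splits into sets $X\ni\alpha$ and $Y\ni\beta$ with no edge of $G_A$ between them, and $I(X,Y|Z)$ holds. By A2 we obtain $I(X\setminus C,Y\setminus C|Z)$. Hence $\alpha$ and $\beta$ are not adjacent in $G_{A\setminus C}$, which equals $H_{A\setminus C}$ by induction. Some $\delta_i$ must therefore belong to $C$, and by symmetry we may assume that $\delta_i\in X$.

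If the path contains no arc, it lies in $C$. It then avoids $Z$, so it lies in $X$. This is impossible, since $\delta_m$ is linked to $\beta\in Y$. If the path consists of arcs, note that $\delta_i$ and $\beta$ are not adjacent in $G_A$, so $i<m$. Then $\delta_i$ points to $\delta_{i+1}$, and the pair $\delta_i,\beta$ contradicts the minimality of $m$. □

**Theorem 1** *Let $M$ satisfy A1–A8 and have an admissible preorder. Let $D$ consist of the lines and arrows of this preorder, together with one new hidden parent of the two ends of each arc. Then $D$ is a chain graph, and $M$ is its model on $U$.*

**Proof:** $D$ is a chain graph because lines stay within a class and arrows go strictly upwards.

First we reduce to the case in which $\gamma\le\delta$ holds exactly when $\gamma\in An(\delta)$. If this fails, one of two operations is available:

- Some class $C$ contains several components. We make these components incomparable.
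- Some class $C$ lies immediately below a class $C'$, with no arrow from $C$ to $C'$. We delete $C\times C'$ from the relation.

Either operation gives a smaller preorder $\le^*$ with the same lines, arrows and arcs. Conditions (a), (c) and (d) are clearly preserved.

To verify (b), let $\alpha,\beta$ be separable, and let $A$ and $A^*$ be the closures of $\alpha\beta$ under $\le$ and $\le^*$. The set $R=A\setminus A^*$ is contained in $C$, and no line or arrow leads from $R$ to $A^*$. So $R$ is a union of terminal components of $A$. By Lemma 3(i) and (iii), $A^*\setminus\alpha\beta$ separates $\alpha$ from $\beta$ in $H_A=G_A$. Then (1) gives (b) for $\le^*$. Repeating these operations completes the reduction.

Now let $A={\downarrow}(XYZ)$. The set $B=An(XYZ)$ consists of $A$ and its hidden parents. By (c), a hidden node with only one child in $A$ has pairwise adjacent neighbours in $D^m_B$. We delete such nodes, which does not affect separation among the others.

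The remaining hidden nodes correspond to the arcs inside $A$, and two are adjacent exactly when their arcs share an end. They therefore form one connected set for each district that contains arcs. The observed neighbours of this set are precisely the nodes pointing into the district. A district without arcs is a component, and the nodes pointing into it are its parents, which moralization joins.

Consequently, two nodes of $A$ are adjacent in $H_A$ if and only if they are joined in $D^m_B$ by a path with no observed inner node. So $\langle X,Y|Z\rangle_{D^m_B}$ is equivalent to $\langle X,Y|Z\rangle_{H_A}$. By Lemmas 4 and 2, this is equivalent to $I(X,Y|Z)$. □

## 4. Characterizing Chain Graph and Dag Models

We now look for axioms that make precedence itself admissible. Two are enough.

(A9) Precedence of Separators:
$I(\alpha,\beta|Z\gamma)\ \Rightarrow\ \gamma\preceq\alpha$ or $\gamma\preceq\beta$ or $\exists W\subset Z\gamma$ such that $I(\alpha,\beta|W)$.

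(A10) No Confounding:
$\alpha\preceq\beta$ or $\beta\preceq\alpha$ or $\exists W$ such that $I(\alpha,\beta|W)$.

Axiom A9 says that each member of a minimal separator precedes one of the two variables being separated. Axiom A10 says that linked variables are comparable.

**Theorem 2** *A dependency model is isomorphic to a chain graph if and only if it satisfies A1–A10.*

**Proof:** For sufficiency, we check that $\preceq$ is admissible. Condition (a) is trivial. By A9, a separable pair $\alpha,\beta$ has a separator inside ${\downarrow}(\alpha\beta)$. By Definition 1, the other members of ${\downarrow}(\alpha\beta)\setminus\alpha\beta$ can be added to it one at a time, which gives (b). By A10 there are no arcs, so (c) and (d) hold. Theorem 1 provides a chain graph without hidden nodes.

For necessity, A8 and A9 follow from Lemma 1. Nodes adjacent in the chain graph are comparable, by Lemma 1(i). Non-adjacent nodes $\alpha,\beta$ cannot both be parents of a component inside $An(\alpha\beta)$, by acyclicity. So $An(\alpha\beta)\setminus\alpha\beta$ separates them, and A10 holds. □

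One further axiom leads from chain graphs to dags, just as one leads from undirected graphs to decomposable models. We give two choices for it.

(A11) Mutual Chordality:
$I(\alpha,\beta|Z\gamma\delta)$ and $I(\gamma,\delta|Z'\alpha\beta)\ \Rightarrow\ \exists W$ such that either $W\subset Z\gamma\delta$ and $I(\alpha,\beta|W)$, or $W\subset Z'\alpha\beta$ and $I(\gamma,\delta|W)$.

(A11′) Hereditary Clique-separability:
$I(\alpha,\beta|Z)\ \Rightarrow\ \exists W\subseteq Z$ such that $I(\alpha,\beta|W)$ and $\neg I(\gamma,\delta|\alpha\beta Z\setminus\gamma\delta)$ for all distinct $\gamma,\delta\in W$.

In A11 the sets $Z$ and $Z'$ may overlap. The axiom forbids two pairs each of which is contained in a minimal separator of the other. Axiom A11′ is de Campos's axiom C8, imposed on every marginal of the model.

We shall use the following result of Andersson, Madigan and Perlman (1997): *a chain graph has the same model as some dag if and only if, for each component $T$, the moral graph of the subgraph induced by $T$ and its parents is chordal.*

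**Theorem 3** *A dependency model is isomorphic to a dag if and only if it satisfies A1–A11. The same is true with A11′ in place of A11.*

**Proof:** For sufficiency, Theorem 2 gives a chain graph $D$ isomorphic to the model. Suppose that the chordality condition fails for a component $T$. Put $A=An(T)$ and $G=D^m_A$. The graph in that condition is the subgraph of $G$ induced by $T$ and its parents. It contains a chordless cycle $t_1t_2\dots t_nt_1$ with $n\ge4$. The parents of $T$ are pairwise adjacent, so we can number the cycle with $t_1,t_2\in T$.

For a statement whose variables lie in $A$ and include a member of $T$, independence is the same as separation in $G$. Let $V=A\setminus\{t_1,\dots,t_n\}$. The set $Vt_2t_4$ separates $t_1$ from $t_3$, and each of its separating subsets contains $t_2$ and $t_4$. Similarly, $Vt_1t_3$ separates $t_2$ from $t_4$, and each of its separating subsets contains $t_1$ and $t_3$. Taking minimal such subsets contradicts A11.

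Moreover, $I(t_1,t_3|A\setminus t_1t_3)$ holds, and any separator of $t_1$ and $t_3$ inside $A$ contains $t_2$ and some $t_j$ with $j\ge4$. Since $I(t_2,t_j|A\setminus t_2t_j)$ holds, A11′ fails too. So either axiom implies that the model is isomorphic to a dag.

For necessity, let $D$ be a dag. Axioms A1–A10 hold by Theorem 2. If both separators in A11 were minimal, Lemma 1(ii) would make each of $\alpha,\beta,\gamma,\delta$ a proper ancestor of another of the four, which is impossible.

To prove A11′, assume $I(\alpha,\beta|Z)$ and put $B=An(\alpha\beta)$. One of the two nodes, say $\alpha$, has no child in $B$, so its neighbours in $D^m_B$ are pairwise adjacent. Let $W$ consist of the members of $Z\cap B$ that can be reached from $\alpha$ in $D^m_B$ by a path with no inner node in $Z$. These paths avoid $\beta$, and $W$ is a separator. Given distinct $\gamma,\delta\in W$, join their two paths and bypass $\alpha$. The result avoids $\alpha\beta Z\setminus\gamma\delta$ and lies in the moral graph of $An(\alpha\beta Z)$. This gives the required dependence. □

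In A9 and A10, the universal quantifiers implicit in $\preceq$ can be moved to the front. Thus each of A8–A11 consists of universal quantifiers, a single existential quantifier, and a quantifier-free formula.

## 5. Characterizing Models with Hidden Variables

Call two variables *confounded* if they are linked and neither precedes the other. Hidden variables can produce such pairs, so A10 must be weakened. We use the following axioms.

(A12) Acyclicity:
$B\neq\emptyset\ \Rightarrow\ \exists\gamma\in B$ such that, whenever $\gamma$ belongs to a minimal separator of two variables $\alpha$ and $\beta$, it precedes some member of $\alpha\beta\setminus B$.

(A13) Confounding Cut:
$I(\alpha,\beta|Z)\ \Rightarrow\ \exists W\subseteq Z$ such that no member of $\alpha W$ is confounded with a member of $\beta Z\setminus W$.

For singletons $B$, axiom A12 is A9. Axiom A13 says that two variables joined by a sequence of confounded pairs through $Z$ are dependent given $Z$.

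To allow for selection, call a variable *initial* if it precedes every variable, that is, if conditioning on it never destroys an independence.

(A12′) Acyclicity under Selection: A12 holds for every set $B$ that contains no initial variable.

All these notions are defined by formulas, so A12, A12′ and A13 are axioms in the sense of Section 2.

**Theorem 4** *(i) A dependency model is the model of a dag with hidden variables if and only if it satisfies A1–A8, A12 and A13.*

*(ii) It is the model of a dag with hidden and selection variables if and only if it satisfies A1–A8, A12′ and A13.*

**Proof:** We begin with sufficiency. In case (i) let $N=\emptyset$. In case (ii) let $N$ be the set of initial variables, which is either empty or a class of $\preceq$.

We order every other class $C$ of $\preceq$ linearly, from the top down. Its greatest element is the $\gamma$ supplied by the acyclicity axiom for $B=C$. The next is the one supplied for $B=C\setminus\gamma$, and so on. Let $\le$ agree with these orders inside those classes, and with $\preceq$ elsewhere. This is a preorder contained in $\preceq$, and its arcs are exactly the confounded pairs. Its only class with more than one element can be $N$, and no arc touches $N$. So (a) and (c) hold.

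Let $\gamma$ belong to a minimal separator of $\alpha$ and $\beta$. If $\gamma\in N$, then $\gamma\le\alpha$. Otherwise, $\gamma$ was chosen from some set $B$, and it precedes a member of $\alpha\beta\setminus B$. That member either lies in a higher class of $\preceq$, or was chosen from the same class before $\gamma$. In all cases $\gamma\in{\downarrow}(\alpha\beta)$. Condition (b) now follows as in Theorem 2, and (d) follows from (b) and A13.

Let $D$ be the chain graph of Theorem 1. In case (i) it has no lines, so it is a dag. In case (ii) all its lines lie in $N$, and no node of $N$ has a parent. Replace each line by a new selection variable that is a child of both ends. In the moral graphs of the resulting dag, the lines reappear as edges between parents. The only additional nodes are the selection variables, which are always conditioned on, and components inside $N$ that are disconnected from the old moral graph. So the model is unchanged.

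For necessity, let $D$ be a dag with selection variables $S$, where $S=\emptyset$ in case (i). Lemma 1 gives A8. A set $B$ to which the acyclicity axiom applies is disjoint from $An(S)$, because observed members of $An(S)$ are initial. Let $\gamma$ be the last member of $B$ in a topological order of $D$. If $\gamma$ belongs to a minimal separator of $\alpha$ and $\beta$, then by Lemma 1(ii) it is a proper ancestor of one of them. That variable is outside $B$, and $\gamma$ precedes it.

It remains to prove A13. Let $\gamma$ and $\delta$ be confounded, and put $E=An(\gamma\delta S)$. By Lemma 1(i), neither has a child in $E$, so their only neighbours in $D^m_E$ are their parents. Since $(E\cap U)\setminus\gamma\delta$ is not a separator, $D^m_E$ contains a path of hidden nodes from a parent of $\gamma$ to a parent of $\delta$.

If A13 fails for $I(\alpha,\beta|Z)$, there is a sequence $\alpha=\gamma_0,\gamma_1,\dots,\gamma_m=\beta$ in $\alpha\beta Z$ whose consecutive members are confounded. The corresponding hidden paths all lie in the moral graph of $An(\alpha\beta ZS)$. They can be joined together, because two parents of $\gamma_i$ are equal or adjacent. So $\alpha$ and $\beta$ are connected through hidden nodes alone, contrary to $I(\alpha,\beta|Z)$. □

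## 6. Limits of Finite Characterizations

We first show that existential quantifiers are needed in Theorems 2 and 3. This does not follow from the failure of closure under marginalization, because a universal axiom that mentions $U$ need not pass to marginals.

**Theorem 5** *No finite set of universal axioms characterizes the models isomorphic to dags, or those isomorphic to chain graphs.*

**Proof:** Consider finitely many universal axioms that hold in all dag models, each with at most $k$ variables. Let $U=\{a,b,c,d\}\cup T$, where $|T|>2^k$. In the model $M$, let a nontrivial statement be true exactly when it involves only $a,b,c,d$ and holds in the dag
$$a\to b\leftarrow h\to c\leftarrow d.$$
Here $b$ and $c$ are linked. Conditioning on $b$ destroys $I(a,c|\emptyset)$, and conditioning on $c$ destroys $I(d,b|\emptyset)$. So $M$ violates A10 and is not isomorphic to a chain graph. We show that it nevertheless satisfies the given axioms.

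Assign values to the variables of one of them. There are distinct $t,t'\in T$ that belong to exactly the same assigned sets, and hence to the values of the same terms. Form a dag $D_t$ on $U$ by letting $t$ play the role of $h$, joining $T\setminus t$ into a complete dag, and making each of its nodes a child of $a,b,c,d$ and $t$.

A statement that avoids $T$ has the same truth value in $M$ and in $D_t$. A nontrivial statement of the axiom that meets $T$ must meet $T\setminus t$, and it is then false in both models. So every atomic formula has the same value in $M$ as in $D_t$, and the axiom holds in $M$ under this assignment. □

Next we show that the language cannot describe every family of graphical models. If directed cycles are allowed, no finite characterization exists.

**Theorem 6** *Let $\mathcal F$ be a family of dependency models that contains all models isomorphic to directed graphs, with cycles allowed. Suppose that each member of $\mathcal F$ is the model of a directed graph, possibly with hidden and selection variables. Then no finite set of axioms characterizes $\mathcal F$.*

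**Proof:** Let $U=\{a,b,c,v,w,x_1,\dots,x_p,u_1,\dots,u_q\}$. Let $F_{p,q}$ be the union of the complete graphs on the sets
$$\{a,c,v,w\},\qquad\{a,x_i,c,u_1,\dots,u_q\},\qquad\{b,x_i,c,u_1,\dots,u_q\}\qquad(1\le i\le p).$$
Let $M_{p,q}$ consist of the separations in $F_{p,q}$, together with $I(v,w|\emptyset)$ and $I(w,v|\emptyset)$.

First, $M_{n,n}\in\mathcal F$ for $n\ge2$. Consider the directed graph in which $v$ and $w$ have no parents, and the other parent sets are
$$\pi(a)=\{c,v,w\},\qquad\pi(b)=\{c\},\qquad\pi(c)=\{u_1,\dots,u_n\},$$
$$\pi(u_i)=\{b,x_i\},\qquad\pi(x_i)=\{a,c\}\cup\{u_j:j\ne i\}.$$
Its moral graph is $F_{n,n}$, and $An(y)=U$ for every node $y$ other than $v$ and $w$. So its model is $M_{n,n}$.

Second, $M_{p,q}\in\mathcal F$ implies $p\le q+5$. Let $M_{p,q}$ be the model of a directed graph $D$ with selection variables $S$, and let $G$ be the moral graph of $An(US)$. Two observed nodes are adjacent in $F_{p,q}$ exactly when $G$ has a path between them whose inner nodes are all hidden. No $x_i$ belongs to $An(S)$, because conditioning on $x_i$ destroys $I(v,w|\emptyset)$.

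For $y\in U$, let $Q_y$ be the set of hidden nodes that can be reached in $G$ from a hidden parent of $y$ through hidden nodes. This set is empty or connected. Let $K_y$ consist of the observed nodes that belong to $y\cup\pi(y)$ or are adjacent to $Q_y$. Then $K_y$ is complete in $F_{p,q}$.

We claim that every edge of $F_{p,q}$ at $x_i$ lies in one of these sets. The corresponding path in $G$ begins with an edge inside $z\cup\pi(z)$, where $z$ is $x_i$ or a child of $x_i$. In particular, $z\notin An(S)$. If $z$ is observed, both ends of the path lie in $K_z$. If $z$ is hidden, a directed path leads from $z$ through hidden nodes to an observed node $y$. Then $z\in Q_y$, and both ends lie in $K_y$. This proves the claim.

No complete set of $F_{p,q}$ contains two of the $2p$ edges $a$–$x_i$ and $b$–$x_i$. Hence $2p\le|U|=p+q+5$, as required.

Finally, suppose that finitely many axioms characterize $\mathcal F$. Identify $U$ with the positions of the word $abcvw\,x^pu^q$. Whether two distinct positions are adjacent in $F_{p,q}$ depends only on their letters. Separation of $X$ from $Y$ by $Z$ means that $U\setminus Z$ splits into two sets, containing $X$ and $Y$ respectively, with no edge between them. So the conjunction of the axioms translates into a monadic second-order sentence about this word.

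Every such sentence defines a regular language (Büchi, 1960; Elgot, 1961). This language contains $abcvw\,x^nu^n$ for all $n\ge2$. For large $n$, pumping inside $x^n$ gives a word of the language with $p>q+5$, a contradiction. □

## 7. Relationships with Other Characterizations

If a model satisfies the strong union axiom of Pearl and Paz, every variable precedes every other. Axioms A8–A10 then hold trivially, and the graph constructed in Theorem 2 is undirected. Theorem 3 then characterizes the decomposable models, and its argument with a chordless cycle is the one used by de Campos (1996).

Several of our ingredients come from earlier work:

- The facts that a variable destroying an independence is not an ancestor, and that minimal separators consist of ancestors, are standard in causal discovery (Acid & de Campos, 1996; Spirtes, Meek, & Richardson, 1999). Claassen and Heskes (2011) use them to infer causal relations in a model already assumed to be causal.
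- Changing d-separators one node at a time was studied by Tian, Paz and Pearl (1998).
- The graph $H_A$ is a version of the augmented graph of Richardson and Spirtes (2002), and condition (d) corresponds to their notion of maximality.
- The first half of Lemma 4 is a variant of the passage from pairwise to global Markov properties (Lauritzen & Sadeghi, 2018).

The closest result is that of Sadeghi (2017), from which we take the idea of orienting linked pairs by a preorder. His criterion consists of A1–A7 and the existence of a compatible preorder with two stability properties. For a partial order, these say that variables below $\alpha$ or $\beta$ may be added to a separator of $\alpha$ and $\beta$, and that a variable below no other variable in the statement may be removed. Because it quantifies over relations, this criterion is not an axiomatization in our sense. The distinction matters: with such quantifiers one can simply assert that a representing directed graph exists, whereas Theorem 6 shows that axioms cannot express this.

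With hidden variables there is a second difference, concerning A13. Take the dag with arrows $e\to c\to b$ and $f\to d\to a$, and a hidden common parent for each of the pairs $\{a,c\}$, $\{c,d\}$ and $\{d,b\}$. Its model has no nontrivial independence involving five or six variables. Add the statement $I(a,b|cdef)$ and its symmetric version.

This preserves A1–A8 and does not change precedence. It also preserves A12, since $c,d,e,f$ are all ancestors of $a$ or $b$. However, the three pairs above are confounded:

- conditioning on $c$ destroys $I(e,a|\emptyset)$ and $I(e,d|\emptyset)$, and conditioning on $b$ destroys the latter;
- conditioning on $d$ destroys $I(f,b|\emptyset)$ and $I(f,c|\emptyset)$, and conditioning on $a$ destroys the latter.

So A13 fails, and it cannot be omitted from Theorem 4. This model also has both stability properties with respect to the ancestor order of the dag. For hidden variables, those properties must therefore be accompanied by a maximality condition such as (d). Our proofs do not use Sadeghi's characterization.

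## 8. Concluding Remarks

Whether d-separation in dags has a finite characterization depends on a single quantifier. Universal axioms are insufficient, even when they mention all the variables, while one existential quantifier per axiom is enough. Finite characterizations survive the introduction of hidden and selection variables, but not that of directed cycles.

The results apply directly to probability distributions. For example, a nonsingular Gaussian distribution always satisfies A1–A7, so it is faithful to some dag exactly when it satisfies A8–A11. Also, the adjacent pairs of a dag are its linked pairs. Any monadic second-order property of the skeleton, such as being a forest or being planar, can therefore be imposed by one further axiom.

We have not treated chain graphs with hidden variables. Nor do we know whether A12 and A13 can be replaced by axioms with a single existential quantifier each.
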